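# The Price of an Unknown Semi-Metric: Tight Limits on Exponential Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that exponential convergence in deterministic global optimization can be impossible *solely* because the semi-metric is unknown, and determines the rate that replaces it. The optimality gap is assumed comparable to a sum of powers, with exponents $\alpha_1,\dots,\alpha_D$, in unknown coordinates of smoothness $s\ge1$. With known coordinates, the regret after $N$ evaluations is exponentially small. With unknown coordinates, the optimal regret is $\exp(-\Theta(N^{1/m}))$, where $m$ is the length of the longest chain of exponents whose successive ratios exceed $s$. Every $m\in\{1,\dots,D\}$ occurs. The lower bound holds for randomized algorithms with access to derivatives, and one parameter-free algorithm attains it.

## 1 Introduction

We study the maximization of a deterministic black-box function $f$ on $\Omega=[0,1]^D$. Write $f^*$ for its maximum and $\Delta(x)=f^*-f(x)$ for the gap. The *simple regret* $r_N$ is the smallest gap among the first $N$ evaluated points. A recommended point counts as one more evaluation.

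Kawaguchi, Kaelbling and Lozano-Pérez [1] proposed IMGPO for objectives whose gap is comparable to an *unknown* semi-metric. They stated an exponential regret bound whose rate depends on an *infinite-metric exploration loss*, the work spent per iteration on not committing to one semi-metric. This raises the question of how large such a loss must be for the best possible algorithm.

Later work suggests that it is small. When the semi-metric fits a partition chosen in advance, SequOOL [3] attains $\exp(-\Omega(N/\log N))$, and a variant due to Fiegel et al. [4] attains $\exp(-\Omega(N))$. These methods adapt to the sizes of the near-optimal sets, but their shapes are supplied by the partition. The assumptions of [1] leave the shapes unknown as well.

In this paper, we determine the loss for near-optimal sets that are thin boxes in unknown curved coordinates. Reaching regret $\varepsilon$ takes $O(\log(1/\varepsilon))$ evaluations when the semi-metric is known and $\Theta(\log^m(1/\varepsilon))$ when it is not, for an explicit integer $m\le D$. In particular, no algorithm converges exponentially under the assumptions of [1] alone. To our knowledge, neither this lower bound nor the hierarchy of optimal rates was known.

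## 2 Optimization with a Semi-Metric

A semi-metric $\ell$ is a symmetric nonnegative function that vanishes exactly on the diagonal [2]. Let $\|\cdot\|$ be the maximum norm. Assumptions 1 and 2 of [1] require $\ell(x,x')$ to be at most a constant times a positive power of $\|x-x'\|$. They also require that, for a maximizer $x^*$ and some $\theta\in(0,1)$,

$$\theta\,\ell(x,x^*)\le \Delta(x)\le \ell(x,x^*)\qquad\text{for all }x\in\Omega. \tag{1}$$

For $s\ge1$, put $d=\lceil s\rceil-1$. The $C^s$ norm of a function is the largest among the suprema of its derivatives of order at most $d$, in absolute value, and the $(s-d)$-Hölder constants of those of order $d$. Thus $s=1$ means Lipschitz. We call $\Phi:\Omega\to\mathbb R^D$ an *$(s,L)$-chart* if each component has $C^s$ norm at most $L$ and

$$L^{-1}\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le L\|x-x'\|.$$

Given exponents $\alpha_1\ge\dots\ge\alpha_D>0$, define

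$$\ell_\Phi(x,x')=\sum_{j=1}^D|\Phi_j(x)-\Phi_j(x')|^{\alpha_j}.$$

Since $\ell_\Phi(x,x')\le DL^{\alpha_1}\|x-x'\|^{\alpha_D}$, this semi-metric is admissible in [1]. It is a metric when $\alpha_1\le1$.

If $\ell_\Phi$ and $\theta$ are known, exponential convergence follows from the reasoning behind DOO [2]. Suppose that the best point so far has gap at most $v$. Then $x^*$ lies in the $\ell_\Phi$-ball of radius $v/\theta$ around it. A grid in the coordinates $\Phi$ cuts this ball into a bounded number of pieces of $\ell_\Phi$-diameter at most $v/2$. One evaluation in each piece yields a gap of at most $v/2$.

## 3 Nested Valley Search

### 3.1 Overview

**Assumption 1.** (Unknown chart) Condition (1) holds with $\ell=\ell_\Phi$ for an unknown $(s,L)$-chart $\Phi$ and a maximizer $x^*\in[1/L,1-1/L]^D$.

We denote the class of such objectives by $\mathcal F=\mathcal F(\alpha,s,L,\theta)$, and we take $L\ge3$. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $(\alpha,s,L,\theta)$. We write $x_{<j}=(x_1,\dots,x_{j-1})$.

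To see the difficulty, suppose that the gap forms a curved valley,

$$\Delta(x)\asymp|x_1-\phi_1|^{\alpha_1}+|x_2-\phi_2(x_1)|^{\alpha_2}.$$

At gap $\varepsilon$, a useful move changes $x_1$ by about $\varepsilon^{1/\alpha_1}$. Extrapolating $\phi_2$ over this distance leaves an error of about $\varepsilon^{s/\alpha_1}$, while the valley has width $\varepsilon^{1/\alpha_2}$. If $\alpha_1\le s\alpha_2$, the move stays in the valley. Otherwise the valley must be found again, at a cost of order $\log(1/\varepsilon)$. In higher dimensions, each step of that inner search may require a search of its own.

Our algorithm, Nested Valley Search (NVS), therefore treats coordinates with similar exponents as one block and nests the searches over different blocks.

### 3.2 Description of Algorithm

The routine **Shrink** handles one block. It takes a function $F$ on $[0,1]^n$ and positive integers $d,G,T$. It maintains a curved box

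$$\{u:\ |u_j-p_j(u_{<j})|\le\sigma_j\text{ for all }j\},$$

starting from $p_j\equiv\sigma_j=1/2$. Round $k=1,\dots,T$ has three steps.

1. Form the grid of points given recursively by $u_j=p_j(u_{<j})+\sigma_j i_j/G$, with $i_j\in\{-G,\dots,G\}$. Evaluate $F$ at those in $[0,1]^n$. If there are none, stop.
2. Let $E$ be the set of these points whose value is within $2^{-k}$ of the best value of the round.
3. For each $j$, replace $p_j$ by a polynomial $p$ of degree at most $d$ that minimizes $\max_{u\in E}|u_j-p(u_{<j})|$. Replace $\sigma_j$ by twice the minimum.

The routine returns the best value seen. Step 3 is a linear program whose size is bounded independently of $k$, so no non-convex auxiliary problem is solved. Ties are always broken by a fixed rule.

The routine **Nest** also takes an affine map $\Lambda:[0,1]^D\to\Omega$ and block boundaries $0=n_0<n_1<\dots<n_B=D$. Put $F_B=f\circ\Lambda$. Recursively, let $F_{b-1}(x)$, for $x\in[0,1]^{n_{b-1}}$, be the value returned by Shrink on $u\mapsto F_b(x,u)$. Nest computes $F_0$, using at most $(2G+1)^DT^B$ evaluations of $f$.

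### 3.3 Technical Detail of Algorithm

A Lipschitz chart need not be close to affine at any scale, so the case $s=1$ needs a second routine, **Zoom**. It has positive integer parameters $L,G,T$.

The call $\mathrm{Zoom}_0(x,r)$ evaluates $f(x)$ and returns $x$. For $b\ge1$, the call $\mathrm{Zoom}_b(x,r)$ sets $x^{(0)}=x$ and $r_k=2^{-k}r$. For $k=0,\dots,T-1$, it calls

$$\mathrm{Zoom}_{b-1}(z,Lr_k/G)\quad\text{for all }z\in x^{(k)}+(r_k/G)\mathbb Z^D\text{ with }\|z-x^{(k)}\|\le Lr_k,$$

and lets $x^{(k+1)}$ be the best returned point. It then returns the best of $x^{(1)},\dots,x^{(T)}$. This uses at most $(2LG+1)^{Db}T^b$ evaluations. A request outside $\Omega$ is answered with the value at the nearest point of $\Omega$.

A *configuration* is a choice of Nest or Zoom together with rational values for all of its inputs except $T$. NVS fixes an enumeration of the configurations. It runs configuration $i$ with $T=1,2,4,\dots$ in succession, using the evaluations whose index is congruent to $2^{i-1}$ modulo $2^i$. Its only input is $D$.

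### 3.4 Relationship to Previous Algorithms

The closest guarantees are those of SOO [2], SequOOL [3] and its variant [4]. Under Assumption 1, the $\varepsilon$-optimal set has volume $\asymp\varepsilon^{\sum_j1/\alpha_j}$, but contains only cubes of side $O(\varepsilon^{1/\alpha_D})$. The near-optimality dimension of the standard partition is therefore at least $\sum_j(1/\alpha_D-1/\alpha_j)$. Those guarantees are thus polynomial in $N$ as soon as two exponents differ. The bound of de Freitas et al. [5] concerns Gaussian process (GP) samples, with quadratic behavior at an interior maximum.

Bull [6] adapts to unequal exponents along the coordinate axes in a noisy setting, and Sunkara and Tripathy [7] learn a linear subspace for the partition. Malherbe and Vayatis [8] use known families of level sets, including polynomial ones. Here the coordinates are curved and nonparametric, and (1) determines the gap only up to a factor.

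Several ingredients of NVS are standard. Refitting to the best points comes from the cross-entropy method [9], the recursion resembles nested Monte Carlo search [10], and parameter settings are run in parallel as in POO [11]. The use of Markov's inequality in Lemma 3 is the norming-set argument of scattered data approximation [12].

Our lower bound uses random bumps at many scales, as is usual for bandits in metric spaces [13]. Its closest relative is the $\Omega(\log^2 n)$ bound of Etessami et al. [14] for Tarski fixed points on an $n\times n$ grid, where a hidden path must be found repeatedly. For that problem, nested search stops being optimal in dimension three [15]. For ours, it is optimal at every depth.

## 4 Analysis

This section states the results. All proofs are in the supplementary material.

**Definition 1.** (Nesting depth) The nesting depth $m=m(\alpha,s)$ is the largest length of a sequence $i_1<\dots<i_m$ such that $\alpha_{i_k}>s\,\alpha_{i_{k+1}}$ for all $k<m$.

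**Theorem 1.** (Lower bound) For all $\alpha$, $s\ge1$, $L\ge3$ and $\theta\in(0,1)$, there are a probability distribution on $\mathcal F$ and constants $C,N_0$ such that every randomized algorithm satisfies

$$\Pr\Big(r_N\ge\exp(-CN^{1/m})\Big)\ge1-9m\exp(-N^{1/m}/2)\qquad\text{for all }N\ge N_0.$$

Almost surely, the regret bound holds for all large $N$ simultaneously. These statements remain true if the algorithm knows the distribution and $f^*$, and each evaluation returns the germ of $f$ at the query point. For each integer $0\le k<\alpha_D$, the instances have continuous, uniformly bounded derivatives up to order $k$.

**Theorem 2.** (Upper bound) For all $\alpha$, $s\ge1$, $L\ge3$ and $\theta\in(0,1)$, there are constants $c,C$ such that NVS satisfies

$$r_N\le C\exp(-cN^{1/m})\qquad\text{for all }f\in\mathcal F\text{ and }N\ge1.$$

**Corollary 1.** The minimax expected regret over $\mathcal F$ is $\exp(-\Theta(N^{1/m}))$. Exponential convergence is possible if and only if $\alpha_1\le s\alpha_D$.

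Because Theorem 1 has an almost sure form, allowing the constants to depend on $f$ does not improve the rate.

**Remark 1.** (The unavoidable exploration loss) The counterpart of the loss in [1] for a general algorithm is the average number of evaluations per halving of the regret. Over $t$ halvings, its optimal value is $\Theta(t^{m-1})$, against $O(1)$ with a known chart. Knowing $\alpha$, $s$, $L$, $\theta$ and $f^*$ does not reduce this order.

**Remark 2.** (The effect of a valid GP bound) The reproducing kernel Hilbert space $\mathcal H$ of the Matérn-$\nu$ kernel on $\Omega$ is the Sobolev space of order $\nu+D/2$, with an equivalent norm. For $f\in\mathcal H$, the noise-free posterior of the centered GP satisfies $|f-\mu|\le\|f\|_{\mathcal H}\,\sigma$ [12].

If $\alpha_D>\lceil\nu+D/2\rceil$, the instances of Theorem 1 lie in a fixed ball of $\mathcal H$. Multiplying them by a small constant, which only changes $L$, brings their norms below any given $\varsigma>0$. With fixed hyperparameters, the upper confidence bound $\mu+\varsigma\sigma$ is then valid at all points and all times. The lower bound still holds.

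**Remark 3.** (The scope of the IMGPO bound) It follows that Assumptions 1 and 2 of [1], even with an always valid confidence bound, do not give regret $O(\lambda^N)$ with a fixed $\lambda<1$ for any algorithm. For $m\ge3$, they do not give the fallback rate $\exp(-c\sqrt N)$ of Remark 1 in [1] either.

The step of that proof that does not extend is the verification that cells are well shaped. A cube of side $h$ has $\ell_\Phi$-diameter $\asymp h^{\alpha_D}$, but contains only $\ell_\Phi$-balls of radius $O(h^{\alpha_1})$. This objection does not arise when $\ell$ is a power of a norm. We make no claim about objectives drawn from a GP.

## 5 Examples

Our results are theoretical, and we report no experiments. Table 1 evaluates Corollary 1 for two choices of exponents. The second includes the Rosenbrock-type gaps

$$\Delta(x)\asymp(x_1-\phi_1)^8+(x_2-\phi_2(x_1))^4+(x_3-\phi_3(x_1,x_2))^2.$$

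*Table 1: Optimal regret with an unknown chart. With a known chart, exponential convergence is attainable in every row.*

| Exponents | Smoothness of the chart | Optimal regret |
|---|---|---|
| $(4,2)$ | $s\ge2$ | $\exp(-\Theta(N))$ |
| $(4,2)$ | $1\le s<2$ | $\exp(-\Theta(N^{1/2}))$ |
| $(8,4,2)$ | $s\ge4$ | $\exp(-\Theta(N))$ |
| $(8,4,2)$ | $2\le s<4$ | $\exp(-\Theta(N^{1/2}))$ |
| $(8,4,2)$ | $1\le s<2$ | $\exp(-\Theta(N^{1/3}))$ |

Only the ratios of the exponents matter. The last three rows therefore also hold for $(1,\frac12,\frac14)$, where $\ell_\Phi$ is a metric. They hold for $(20,10,5)$ too, where Remark 2 applies to the Matérn-$5/2$ kernel used in [1].

## 6 Conclusion

Not knowing a curved semi-metric multiplies the cost of optimization by $\Theta(\log^{m-1}(1/\varepsilon))$. The factor changes at sharp thresholds, where the smoothness of the coordinates crosses a ratio of two exponents. Derivatives do not remove it, and it persists on objectives for which a GP bound is always valid.

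We have not optimized the constants. Those of NVS are very large, both from its grids and from its enumeration of configurations. Their optimal dependence on $D$ and $\theta$ is not determined here.

---

# Supplementary Material

Section A proves Theorem 1. Sections B and C analyze Nest and Zoom, and Section D proves Theorem 2.

## A With an Arbitrary Algorithm

In this section only, permute the coordinates so that a longest chain comes first. Thus $\alpha_{j-1}>s\alpha_j$ for $2\le j\le m$. Write $\alpha_{\min}$ for the smallest exponent.

Fix $\gamma>1$ with $\alpha_{j-1}>\gamma s\alpha_j$ for $2\le j\le m$. Fix $\delta\in(0,1/4]$ with $(1-2\delta)/(1+2\delta)\ge\theta$. For a small $q\in(0,1/4]$, define amplitudes and mesh sizes by

$$a_{j,t}=q^{t/\alpha_j}\quad(j\le D),\qquad h_{1,t}=1,\qquad h_{j,t}=a_{j-1,t}^{\gamma}\quad(2\le j\le m).$$

By the choice of $\gamma$, we have $a_{j,t}h_{j,t}^{-s}=q^{c_jt}$ with $c_j>0$. In particular, $a_{j,t}\le h_{j,t}\le1$.

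Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $(-1,1)$. For a vector $u$, put $\psi(u)=\prod_i\psi(u_i)$. Let the coefficients $\xi_{j,k,z}$ be independent and uniform on $\{-3,3\}$. For $j\le m$ and $1\le t\le\infty$, define

$$\phi_j^t(u)=\frac12+\sum_{k=1}^{t}a_{j,k}\sum_{z\in\mathbb Z^{j-1}}\xi_{j,k,z}\,\psi(u/h_{j,k}-z).$$

For $j=1$, the inner sum has one term, with $\psi=1$. For $j>m$, put $\phi_j^t\equiv1/2$. Set

$$y_j^t(x)=x_j-\phi_j^t(x_{<j}),\qquad \ell_t(x)=\sum_{j=1}^D|y_j^t(x)|^{\alpha_j},\qquad \tau(x)=\inf\{t\ge1:\ell_t(x)>q^t\}.$$

Finally, let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. The random objective is

$$f=-(1-2\delta)g,\qquad g=\ell_1+\sum_{t\ge1}\chi(\ell_t/q^t)(\ell_{t+1}-\ell_t). \tag{2}$$

We say that $\xi_{j,t,z}$ has *level* $t$, and that it is *adjacent* to $x$ if $\|x_{<j}/h_{j,t}-z\|\le1$. Empty vectors have norm zero.

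**Lemma 1.** (Hard instances) If $q$ is small enough, the following hold for all values of the coefficients.

(a) $f\in\mathcal F$, $f^*=0$, and $\Delta(x)\ge q^{\tau(x)}/2$. Moreover, $\tau(x)<\infty$ unless $x=x^*$.

(b) For $x\ne x^*$, the coefficients adjacent to $x$ of level at most $\tau(x)$ determine the germ of $f$ at $x$.

(c) For each integer $0\le k<\alpha_{\min}$, the derivatives of $f$ up to order $k$ are continuous and uniformly bounded.

*Proof.* (a) At each point, at most $2^D$ bumps of each level contribute to $\phi_j^t$. Hence, for $j\le m$,

$$\|\phi_j^t-1/2\|_{C^s}\le C\sum_{k\ge1}a_{j,k}h_{j,k}^{-s}=C\sum_{k\ge1}q^{c_jk},$$

with $C$ independent of $q$. The right side tends to zero with $q$. For small $q$, every $\phi_j^t$ is therefore $\frac12$-Lipschitz with values in $[1/3,2/3]$, and $\Phi=(y_1^\infty,\dots,y_D^\infty)$ is an $(s,3)$-chart. Solving one coordinate at a time gives a unique zero $x^*\in[1/3,2/3]^D$ of $\Phi$. Thus $\ell_\infty(x)=\ell_\Phi(x,x^*)$.

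For $t<t'\le\infty$, summing a geometric series gives $|y_j^{t'}-y_j^t|\le\eta\,a_{j,t}$, where $\eta\to0$ as $q\to0$. Take $\eta\le1$, and put $M=\max(\ell_t,q^t)$. Both $|y_j^t|$ and $a_{j,t}$ are at most $M^{1/\alpha_j}$. Rescaling by this quantity and using the uniform continuity of $|v|^{\alpha_j}$ on $[-2,2]$, we obtain $|\ell_{t'}-\ell_t|\le\delta M$ for small $q$. Consequently,

$$\ell_t>q^t/2\quad\Longrightarrow\quad|\ell_{t'}-\ell_t|\le2\delta\ell_t\ \text{ for all }t'>t,\quad\text{and}\quad\ell_{t+1}>q^{t+1}. \tag{3}$$

Suppose that $\tau=\tau(x)$ is finite. By (3), the factor $\chi(\ell_t/q^t)$ is zero for $t\ge\tau$ and one for $t\le\tau-2$. So $g$ is a convex combination of $\ell_{\tau-1}$ and $\ell_\tau$, or equals $\ell_1$ if $\tau=1$. Each $\ell_t$ with positive weight exceeds both $q^t/2$ and $q^\tau$. Therefore $g\ge q^\tau$, and (3) gives $|\ell_\infty-g|\le2\delta g$.

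If $\tau=\infty$, all the factors equal one, so $g=\ell_\infty=0$ and $x=x^*$. In both cases $\theta\ell_\infty\le-f\le\ell_\infty$, which proves (a).

(b) Let $t=\tau(x)$. The strict inequality $\ell_t>q^t$ persists near $x$, so there (2) involves only $\ell_1,\dots,\ell_t$. Close enough to $x$, these functions involve only adjacent coefficients.

(c) The $t$-th term of the series in (2) is $q^tH(v,v')$, where $v_j=y_j^t/a_{j,t}$, $v_j'=y_j^{t+1}/a_{j,t}$, and

$$H(v,v')=\chi\Big(\sum_j|v_j|^{\alpha_j}\Big)\sum_j\big(|v_j'|^{\alpha_j}-|v_j|^{\alpha_j}\big).$$

We have $\|v-v'\|\le1$, and $H$ vanishes for $\|v\|\ge1$. So $H$ has bounded continuous derivatives up to order $k$ on the relevant set.

Put $\omega=q^{(t+1)/\alpha_{\min}}$. All amplitudes and mesh sizes up to level $t+1$ are at least $\omega$, and $\sum_ia_{j,i}/h_{j,i}<\infty$. The derivatives of order $p\ge1$ of $y_j^t$ and $y_j^{t+1}$ are therefore $O(\omega^{1-p})$, and those of $v,v'$ are $O(\omega^{-p})$. By the chain rule, the derivatives of the $t$-th term up to order $k$ are $O(q^{t(1-k/\alpha_{\min})})$, which is summable. The term $\ell_1$ also has bounded continuous derivatives of these orders on $\Omega$. ∎

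Fix such a $q$. We give the algorithm a stronger oracle. On a query $x$, it reveals the coefficients adjacent to $x$ at levels $1,2,\dots$, and stops after level $\tau(x)$. By Lemma 1(b), this determines the answer of the original oracle. Since $x_1^*$ has no atoms given finitely many coefficients, almost surely no query equals $x^*$.

Each decision to continue depends only on coefficients already revealed. Thus, given the history and the algorithm's random seed, the unrevealed coefficients remain independent and uniform.

Consider the first $N$ queries. A query $x$ *reaches* level $t$ if $\tau(x)\ge t$.

**Definition 2.** (Trial) For $j\le m$, a *$j$-trial* is a pair $(x,t)$ such that the query $x$ reaches level $t$, and no earlier query $x'$ that reaches level $t$ has $\|x'_{<j}-x_{<j}\|\le2h_{j,t}$. The trial is a *miss* if $|y_j^t(x)|>2a_{j,t}$.

Fix an integer $R$ with $(\gamma-1)(R-m-1)\ge3$. Define

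$$n=\lfloor4N^{1/m}\rfloor+1,\qquad T_j=(R-j)n\quad(1\le j\le m+1).$$

Let $A_j$ be the number of $j$-trials with level in $W_j=\{T_{j+1}+1,\dots,T_j\}$, and let $B_j$ be the number of misses among them.

For $2\le j\le m+1$, put $b_j=a_{j-1,T_{j-1}}/2$. Let $M_j$ be the largest number of queries that reach level $T_j$ and whose prefixes $x_{<j}$ are pairwise more than $b_j$ apart. Let $M_1$ be one if some query reaches level $T_1$, and zero otherwise.

The next lemma shows that separated prefixes force many trials, and that misses create separated prefixes one coordinate longer.

**Lemma 2.** (Counting trials) There is a constant $N_0$ such that, for $N\ge N_0$ and $1\le j\le m$,

$$A_j\ge nM_j\qquad\text{and}\qquad M_{j+1}\ge B_j.$$

*Proof.* For $j=1$, the first query to reach a level gives a trial at that level. Hence $A_1\ge nM_1$.

Let $j\ge2$ and $t\in W_j$. The choice of $R$ gives $\gamma t\ge T_{j+1}+3n=T_{j-1}+n$, so

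$$h_{j,t}\le2b_j\,q^{n/\alpha_{j-1}}\le b_j/(4N)$$

for all large $N$. Take one of the $M_j$ separated queries. It reaches level $t$. If it does not give a trial at that level, pass to an earlier query that reaches level $t$ and whose prefix is within $2h_{j,t}$, and repeat. After fewer than $N$ steps, we arrive at a trial whose prefix is within $b_j/2$ of the starting one. Different starting queries thus give different trials. Summing over the $n$ levels in $W_j$ proves the first inequality.

For the second, let $(x,t)$ and $(x',t')$ be distinct misses counted by $B_j$, with $t\le t'$. Suppose that

$$\|x_{<j+1}-x'_{<j+1}\|\le b_{j+1}.$$

Note that $b_{j+1}\le a_{j,t}/2$. The function $y_j^t$ depends only on the first $j$ coordinates and is 2-Lipschitz, so $|y_j^t(x')|>a_{j,t}$. Then $\ell_t(x')>q^t$, which forces $t'\le\tau(x')\le t$.

Thus $t'=t$, and the two trials come from different queries. Since $\|x_{<j}-x'_{<j}\|\le a_{j,t}\le h_{j,t}$, the later one is not a trial. This is a contradiction. The misses therefore come from $B_j$ queries whose first $j$ coordinates are pairwise more than $b_{j+1}$ apart. All of these queries reach level $T_{j+1}$. ∎

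*Proof of Theorem 1.* Whether $(x,t)$ is a $j$-trial is decided before level $t$ is revealed for $x$. In a trial, let $z$ be a lattice point nearest to $x_{<j}/h_{j,t}$. The coefficient $\xi_{j,t,z}$ is still unrevealed, because an earlier query that revealed it would have a prefix within $\frac32h_{j,t}$ of $x_{<j}$.

Its bump equals one at $x_{<j}$. Whatever the other coefficients are, its two values therefore give values of $y_j^t(x)$ that differ by $6a_{j,t}$, and at least one of them produces a miss. Each trial is thus a miss with conditional probability at least $1/2$.

List the $j$-trials with level in $W_j$ in time order, and pad the list with misses. By the Azuma–Hoeffding inequality, the first $k$ entries contain fewer than $k/4$ misses with probability at most $e^{-k/8}$. Sum over $k\ge n$ and $j\le m$. With probability at least $1-9me^{-n/8}$, we then have $B_j\ge A_j/4$ for every $j$ with $A_j\ge n$.

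On this event, suppose that $M_1=1$. Lemma 2 gives $M_{j+1}\ge nM_j/4$ successively for $j=1,\dots,m$. Hence

$$N\ge M_{m+1}\ge(n/4)^m>N,$$

which is impossible. So no query reaches level $T_1$, and Lemma 1(a) gives

$$r_N\ge q^{Rn}/2\ge\exp(-CN^{1/m}).$$

The failure probability is at most $9m\exp(-N^{1/m}/2)$. The distribution of $f$ does not depend on $N$, so the Borel–Cantelli lemma gives the almost sure statement. The smoothness claim is Lemma 1(c). ∎

## B With a Differentiable Chart

Let $s>1$, so that $d=\lceil s\rceil-1\ge1$. A *$K$-valley* with exponents $\beta_1\ge\dots\ge\beta_n>0$ is a function

$$V(u)=\max_{j\le n}|u_j-\phi_j(u_{<j})|^{\beta_j},\qquad u\in[0,1]^n,$$

where each $\phi_j$ has values in $[1/4,3/4]$ and $C^s$ norm at most $K$. We first analyze one block. The term $S$ below will account for the coordinates outside the block.

**Lemma 3.** (One block) Let $V$ be a $K$-valley with $\beta_1\le s\beta_n$. Suppose that, for some $S\ge0$,

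$$K^{-1}V(u)\le f^*-F(u)\le K\max\{V(u),S\}\qquad\text{on }[0,1]^n.$$

There are $G_0$ and $K'$, depending only on $(\beta,s,K)$, such that Shrink with degree $d$ and $G\ge G_0$ returns a value of at least $f^*-K'\max\{S,2^{-T}\}$.

*Proof.* Constants in this proof depend only on $(\beta,s,K)$.

*Polynomial approximation.* Let $u^*\in[1/4,3/4]^n$ be the zero of $V$. Let $P_j$ be the Taylor polynomial of degree $d$ of $\phi_j$ at $u^*_{<j}$. Define $\tilde V$ on $\mathbb R^n$ by replacing each $\phi_j$ with $P_j$.

On the cube, both $\phi_j$ and $P_j$ are $C$-Lipschitz, and both equal $u_j^*$ at $u^*_{<j}$. Put $v=\min\{V(u),\tilde V(u)\}$, which is at most one. Induction on the coordinates gives $\|u-u^*\|\le Cv^{1/\beta_1}$. Since $s/\beta_1\ge1/\beta_j$,

$$|\phi_j(u_{<j})-P_j(u_{<j})|\le C\|u-u^*\|^s\le Cv^{1/\beta_j}.$$

Hence $V\asymp\tilde V$ on the cube. The same induction shows that $X(v)=\{u\in\mathbb R^n:\tilde V(u)\le v\}$ lies in the cube for all $v$ below a constant. We can thus fix a constant $A\ge1$ such that $X(1/A)\subset[0,1]^n$ and

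$$A^{-1}\tilde V\le f^*-F\le A\max\{\tilde V,S\}\qquad\text{on }[0,1]^n. \tag{4}$$

*Norming sets.* The coordinates $z_j=(u_j-P_j(u_{<j}))/v^{1/\beta_j}$ identify $X(v)$ with $[-1,1]^n$. Solving for $u$ recursively shows that a polynomial of degree at most $d$ in $u$ has degree at most $d^n$ in $z$.

Markov's inequality states that $\max|Q'|\le k^2\max|Q|$ on $[-1,1]$ for every polynomial $Q$ of degree at most $k$. Put $\zeta=1/(2nd^{2n})$, and suppose that $Z\subset X(v)$ is $\zeta$-dense in the coordinates $z$. Applying the inequality in each variable gives

$$\max_{X(v)}|p|\le2\max_Z|p|\qquad\text{for every polynomial }p(u)\text{ of degree at most }d. \tag{5}$$

*The invariant.* Put $v_k=2^{-k}/A$. We claim that, as long as $v_k\ge S$, the box after round $k$ satisfies

$$\max_{u\in X(v_k)}|u_j-p_j(u_{<j})|\le\sigma_j\le2(2A^2v_k)^{1/\beta_j}\qquad\text{for all }j. \tag{6}$$

The initial box satisfies (6) with $k=0$. Assume (6) for $k-1$, and let $v_k\ge S$. Take $G_0=2(4A^2)^{1/\beta_n}/\zeta$. In round $k$, the grid step in coordinate $j$ is then at most $\zeta v_k^{1/\beta_j}$.

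Let $Z$ be the set of grid points in $X(v_k)$. To see that it is $\zeta$-dense, fix a target in $[-1,1]^n$ and choose the coordinates of a grid point in order. Suppose that $u_{<j}$ has been chosen with $z_{<j}\in[-1,1]^{j-1}$. Since $X(v_k)\subset X(v_{k-1})$, the invariant gives

$$P_j(u_{<j})+v_k^{1/\beta_j}[-1,1]\ \subset\ p_j(u_{<j})+\sigma_j[-1,1].$$

So some grid value of $u_j$ has $z_j\in[-1,1]$ within $\zeta$ of the target. This proves density.

By (4), the points of $Z$ satisfy $f^*-F\le2^{-k}$. Since $F\le f^*$, it follows that $Z\subset E$ and that $f^*-F\le2^{1-k}$ on $E$. Using (4) again, $E\subset X(2A^2v_k)$. The polynomial $P_j$ is a candidate in step 3, which proves the right inequality of (6). Applying (5) to $u_j-p_j(u_{<j})$, with the new $p_j$, proves the left one.

*The returned value.* We have shown that each round $k\le T$ with $v_k\ge S$ finds a value of at least $f^*-2^{-k}$. For the last such round, either $k=T$ or $2^{-k}<2AS$. If there is no such round, then $S>1/(2A)$, and every point of round 1 satisfies $f^*-F\le K\max\{1,S\}\le2AKS$. ∎

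Next we bring a general chart into valley form.

**Lemma 4.** (Valley form) There are a constant $K$ and a finite set of rational affine maps $\Lambda:[0,1]^D\to\Omega$, depending only on $(\alpha,s,L,\theta)$, with the following property. For every $f\in\mathcal F$, one of these maps satisfies

$$K^{-1}V\le\Delta\circ\Lambda\le KV$$

for a $K$-valley $V$ with exponents $\alpha$.

*Proof.* Subtract a constant so that $\Phi(x^*)=0$. The Jacobian $J$ of $\Phi$ at $x^*$ has $\|J^{-1}\|\le L$. Let $o$ be the center of the cube, and put

$$\Lambda(u)=x_0+rM(u-o),\qquad \Psi=r^{-1}\Phi\circ\Lambda,\qquad e(u)=\Psi(u)-(u-o).$$

Fix a small rational $r>0$. Choose rational $M$ and $x_0$ with $\|M-J^{-1}\|\le r$ and $\|x_0-x^*\|\le r^2$. Finitely many choices suffice for the whole class. For small $r$, the image of $\Lambda$ lies in $\Omega$.

We have $e(o)=O(r)$, and the first derivatives of $e$ are $O(r^{\min(s-1,1)})$. Its derivatives of order $2\le k\le d$ are $O(r^{k-1})$, and those of order $d$ have Hölder constant $O(r^{s-1})$. The $C^s$ norm of $e$ is thus as small as we wish, uniformly over the class. Since $r$ is fixed, $\Delta\circ\Lambda\asymp\max_j|\Psi_j|^{\alpha_j}$.

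We now eliminate the last coordinate. Write $u'=u_{<D}$. Since $e$ is small, $\partial_D\Psi_D\in[1/2,3/2]$, and $\Psi_D(u',\cdot)$ has a unique zero $\phi_D(u')\in[1/4,3/4]$. Moreover,

$$|\Psi_D(u)|\asymp|u_D-\phi_D(u')|.$$

The implicit function theorem gives $\partial_i\phi_D=-\partial_i\Psi_D/\partial_D\Psi_D$ on the graph of $\phi_D$. This identity and its derivatives bound the $C^s$ norm of $\phi_D$.

For $j<D$, let $\Psi_j'(u')=\Psi_j(u',\phi_D(u'))$. Then $|\Psi_j(u)-\Psi_j'(u')|\le|u_D-\phi_D(u')|\le1$. As $\alpha_j\ge\alpha_D$, we obtain

$$\max_{j\le D}|\Psi_j(u)|^{\alpha_j}\asymp\max\Big\{\max_{j<D}|\Psi_j'(u')|^{\alpha_j},\ |u_D-\phi_D(u')|^{\alpha_D}\Big\}.$$

The map $\Psi'$ has the same form as $\Psi$ in dimension $D-1$. Its error terms $e_j(u',\phi_D(u'))$ have $C^s$ norm at most $C\|e\|_{C^s}$. If $r$ is small enough, we can therefore repeat the step until all coordinates are eliminated. ∎

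**Lemma 5.** (Nested blocks) There is a finite set of configurations of Nest such that, for every $f\in\mathcal F$, one of them attains gap at most $C2^{-T}$ within $CT^m$ evaluations, for all $T$.

*Proof.* Take $\Lambda$ and $V$ from Lemma 4. Split $\{1,\dots,D\}$ greedily into consecutive blocks: a block that starts at $i$ contains all $j\ge i$ with $\alpha_i\le s\alpha_j$. The starting indices form a chain as in Definition 1, and no chain meets a block twice. There are thus exactly $m$ blocks.

Put $V_b(x)=\max_{j\le n_b}|x_j-\phi_j(x_{<j})|^{\alpha_j}$ and $V_0=0$. We show by downward induction that, for constants $K_b\ge K$ and a large enough constant $G$,

$$K^{-1}V_b\le f^*-F_b\le K_b\max\{V_b,2^{-T}\}.$$

For $b=m$, this is Lemma 4. The left inequality holds for every $b$, because $F_b(x)$ is a value of $f\circ\Lambda$ at a point with prefix $x$.

To obtain the right inequality for $b-1$, fix $x\in[0,1]^{n_{b-1}}$. With this prefix frozen, the terms of block $b$ form a $K$-valley. Lemma 3 applies to $F_b(x,\cdot)$ with $S=\max\{V_{b-1}(x),2^{-T}\}$, and its constants do not depend on $x$ or $T$. The case $b=0$, together with the evaluation count in Section 3.2, gives the claim. ∎

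## C With a Lipschitz Chart

Let $s=1$. Enlarging the class if necessary, assume that $L$ is an integer.

**Lemma 6.** (Nested zooming) There is a finite set of configurations of Zoom such that, for every $f\in\mathcal F$, one of them attains gap at most $C2^{-T\alpha_D}$ within $CT^m$ evaluations, for all $T$.

*Proof.* Subtract a constant so that $\Phi(x^*)=0$. Here $m$ is the number of distinct exponents, which we denote by $\omega_1<\dots<\omega_m$. Put $\omega_0=0$ and

$$Y_b(x)=\max_{j:\,\alpha_j\le\omega_b}|\Phi_j(x)|,\qquad H_b(x,r)=\max_{j:\,\alpha_j>\omega_b}(|\Phi_j(x)|+r)^{\alpha_j},$$

with empty maxima equal to zero. Set

$$R=2L+2,\qquad A=(LR+1)^{\alpha_1},\qquad K_b=DA^b,\qquad \varepsilon=2^{-T\alpha_D}.$$

Choose an integer $G\ge LR$ with $K_m(4L/G)^{\alpha_D}\le\theta$. Write $Q(x,r)$ for the closed cube of radius $r$ around $x$.

By induction on $b$, the call $\mathrm{Zoom}_b(x,r)$ stays in $Q(x,Rr)$. Indeed, each inner call of round $k$, with radius $r'=Lr_k/G$, satisfies

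$$Q(z,Rr')\subset Q(x^{(k)},(L+1)r_k)\subset Q(x,Rr). \tag{7}$$

We claim that if $r\le1$, $Q(x,Rr)\subset\Omega$ and $Y_b(x)\le r$, then the point returned by $\mathrm{Zoom}_b(x,r)$ satisfies

$$\Delta\le K_b\max\{H_b(x,r),\varepsilon\}. \tag{8}$$

For $b=0$, this follows from (1). Let $b\ge1$, and suppose that $Y_b(x^{(k)})\le r_k$, as is true for $k=0$.

By invariance of domain, $\Phi$ maps the interior of $Q(x^{(k)},Lr_k)$ to an open set. It maps the boundary to points at distance at least $r_k$ from $\Phi(x^{(k)})$. The image of this cube therefore contains $Q(\Phi(x^{(k)}),r_k)$, so the cube contains a zero of $Y_b$. A nearest grid point $z$ then has $Y_b(z)\le r'$.

By (7), we also have $|\Phi_j(z)|+r'\le(LR+1)(|\Phi_j(x)|+r)$ for every $j$. Applying (8) for $b-1$ to the call at $z$ gives

$$\Delta(x^{(k+1)})\le K_{b-1}\max\{(2r')^{\omega_b},\ AH_b(x,r),\ \varepsilon\}.$$

If the first term is not the largest, (8) follows. Otherwise, the choice of $G$ gives $\Delta(x^{(k+1)})\le\theta r_{k+1}^{\omega_b}$. By (1), every $j$ with $\alpha_j\le\omega_b$ then satisfies

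$$|\Phi_j(x^{(k+1)})|^{\alpha_j}\le r_{k+1}^{\omega_b}\le r_{k+1}^{\alpha_j}.$$

So $Y_b(x^{(k+1)})\le r_{k+1}$, and the argument continues to the next round. If it continues through all $T$ rounds, then $\Delta(x^{(T)})\le r_T^{\omega_b}\le\varepsilon$. This proves (8).

Finally, take $r=1/(L(R+1))$, and choose $x$ within $r/L$ of $x^*$ from a fixed finite rational grid. Then $Q(x,Rr)\subset\Omega$ and $Y_m(x)\le r$. Since $H_m=0$, the call $\mathrm{Zoom}_m(x,r)$ attains gap at most $K_m\varepsilon$. Its evaluation count is given in Section 3.3. ∎

## D With Unknown Parameters

*Proof of Theorem 2.* By Lemma 5 when $s>1$, and by Lemma 6 when $s=1$, there is an index $i_0$ depending only on $(\alpha,s,L,\theta)$ with the following property. For every $f\in\mathcal F$, some configuration $i\le i_0$ attains gap at most $Ce^{-cT}$ within $CT^m$ evaluations, for all $T$.

This configuration receives at least $\lfloor N2^{-i_0}\rfloor$ of the first $N$ evaluations. Its runs with $T=1,2,\dots,2^k$ cost at most $2C2^{km}$ in total. For $N$ above a constant, it therefore completes a run with $T\ge cN^{1/m}$, which gives the bound. Since $\Delta$ is uniformly bounded over $\mathcal F$, increasing $C$ covers the remaining $N$. ∎

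## References

[1] K. Kawaguchi, L. P. Kaelbling, and T. Lozano-Pérez. Bayesian optimization with exponential convergence. *NIPS*, 2015. Assumptions cited as in arXiv:1604.01348.

[2] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.

[3] P. L. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019. arXiv:1810.00997.

[4] C. Fiegel, V. Gabillon, and M. Valko. Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*, 2020. arXiv:2604.16239.

[5] N. de Freitas, A. J. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

[6] A. D. Bull. Adaptive-treed bandits. *Bernoulli*, 21(4):2289–2307, 2015.

[7] R. Sunkara and A. Tripathy. Adaptive partitioning schemes for optimistic optimization. arXiv:2610.04039.

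[8] C. Malherbe and N. Vayatis. A ranking approach to global optimization. arXiv:1603.04381.

[9] R. Y. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. *Methodology and Computing in Applied Probability*, 1:127–190, 1999.

[10] T. Cazenave. Nested Monte-Carlo search. *IJCAI*, 2009.

[11] J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NIPS*, 2015.

[12] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[13] R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

[14] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.

[15] J. Fearnley, D. Pálvölgyi, and R. Savani. A faster algorithm for finding Tarski fixed points. *ACM Transactions on Algorithms*, 18(3), 2022.
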